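\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\begin{document}

\title{Characterization and Efficient Estimation of\\ Dynamic Panel Logit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies how much is lost when the fixed effects of a dynamic panel logit model are eliminated by moment conditions. The model has one lag, bounded strictly exogenous regressors and an arbitrary outcome space, so the fixed effect can be infinite dimensional. We first prove a converse to the known moment conditions: every infinite outcome sequence that satisfies them is generated by the fixed effects model. We then combine the moment conditions into an exactly unbiased approximation of the efficient score. Under a rank condition, the resulting estimator is $\sqrt{nT}$-consistent, asymptotically normal and correctly centered whenever $T$ exceeds a constant, whether $T$ is fixed or grows at any rate. Its relative efficiency loss is $O(T^{-1/3})$, and none of the constants depends on the number of alternatives. With two or more lags, by contrast, moment conditions generically require a number of periods that grows with the number of alternatives.
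\end{abstract}

\section{Introduction}

This paper asks how much of a dynamic panel logit model survives when its fixed effects are removed by moment conditions. We show that, as the number of time periods grows, the moment conditions recover both the testable content of the model and its information about the common parameters. This leads to an estimator that has no incidental parameter bias in panels of fixed length and is efficient in long ones.

The economic question behind these models is whether persistent choices reflect permanent differences between individuals or a causal effect of past choices (Heckman, 1981). Applications to brand choice, occupational choice and migration often involve more alternatives than time periods. Each individual then has more fixed effects than observations, even in a fairly long panel.

The econometric difficulty is the incidental parameter problem of Neyman and Scott (1948). In the static logit model, conditioning on a sufficient statistic solves it completely. The conditional likelihood estimator is consistent for fixed $T$ (Rasch, 1960; Andersen, 1970) and efficient (Hahn, 1997), and in an infinite panel the conditional distributions characterize the model (Lauritzen, 1988). When both lagged outcomes and time-varying regressors are present, there is in general no useful sufficient statistic. Honor\'e and Kyriazidou (2000) restore one by matching regressors across periods, at the price of a slower rate of convergence.

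Kitazawa (2022) and Honor\'e and Weidner (2025) discovered that the binary model nevertheless has moment conditions that are free of the fixed effects, in the sense of Bonhomme (2012). Dano (2023) extended them to multinomial models. Dano, Honor\'e and Weidner (2026) showed that they arise from permuting outcomes across periods, and that this construction applies to general exponential families. These papers hold $T$ fixed and give sufficient conditions for identification in leading cases. A second literature lets $T$ grow and reduces the order of the bias of likelihood-based estimators, for fixed effects of fixed dimension.

We use a subfamily of the moment conditions of Dano, Honor\'e and Weidner (2026), and make two contributions. The first is a converse, Theorem~\ref{th:char}. Any infinite sequence of outcomes that satisfies the moment conditions is a mixture of dynamic logit chains, and an approximate version holds for finite $T$. The existence of a fixed effect, the Markov property and the logit form all follow from restrictions on observables.

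The second is Theorem~\ref{th:est}. We construct an estimator that is asymptotically normal around the true parameter for every sequence $T=T_n\ge T_0$ as $n\to\infty$, and whose variance is within a factor $1+O(T^{-1/3})$ of the efficiency bound. Apart from boundedness, the only condition on the regressors is that this bound be nondegenerate. The constant $T_0$ does not depend on the outcome space, which may be a continuum. To our knowledge, both theorems are new even for binary outcomes.

Section~\ref{sec:model} introduces the model and the moment functions. Section~\ref{sec:char} presents the characterization, and Section~\ref{sec:est} the estimator. Section~\ref{sec:limits} gives two negative results that mark the limits of the approach, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{The model and its moment functions}\label{sec:model}

\subsection{Dynamic logit models with a general outcome space}

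For $i=1,\ldots,n$ we observe regressors $X_i$ and outcomes $Y_{i0},\ldots,Y_{iT}$ in a standard Borel space $\Y$. The fixed effect $A_i$ is an unobserved probability measure on $\Y$. With $Y_i^{t-1}=(Y_{i0},\ldots,Y_{i,t-1})$, the model is
\begin{equation}\label{model}
\Pr\big(Y_{it}\in dy\,\big|\,Y_i^{t-1},X_i,A_i\big)
=\frac{\exp[\theta'S_t(Y_{i,t-1},y,X_i)]\,A_i(dy)}{\int\exp[\theta'S_t(Y_{i,t-1},z,X_i)]\,A_i(dz)},
\end{equation}
where $S_t$ is known and $\theta\in\mathbb R^K$ has true value $\theta_0$. The joint distribution of $(Y_{i0},X_i,A_i)$ is unrestricted. We assume throughout that $|S_t|\le B$ and $|\theta_0|\le B$ for a known constant $B$.

The binary logit AR(1) model has $\Y=\{0,1\}$ and
\begin{equation}\label{binary}
\theta'S_t(v,y,x)=y\,(x_t'\beta+\gamma v),\qquad A(\{1\})/A(\{0\})=e^{\alpha}.
\end{equation}
A finite $\Y$ gives the multinomial logit model with alternative-specific fixed effects and any pattern of first-order state dependence. Because $A_i$ may vanish on some alternatives, unobserved individual choice sets are covered. For a continuous $\Y$, model \eqref{model} is a dynamic version of the generalized linear model of Rathouz and Gao (2009), with a separate unknown baseline distribution for each individual.

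We omit $i$ where possible and condition on $Y_0=y_0$ and $X=x$. Write $A(f)=\int f\,dA$ and
\[
h_t(v,y)=e^{\theta'S_t(v,y,x)},\qquad Z_t(v)=A(h_t(v,\cdot)),\qquad p_t(v,y)=\frac{h_t(v,y)}{Z_t(v)},
\]
and let $P_tf(v)=A(p_t(v,\cdot)f)$. \emph{When the lagged argument $v$ is omitted, it equals $Y_{t-1}$.} For example, $h_t(Y_s)$ means $h_t(Y_{t-1},Y_s)$. The law of the outcomes given $A$ is $\PP_A$, with expectation $\E_A$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $B$ and, in Section~\ref{sec:est}, on $K$ and the constant $\kappa$ introduced there. In particular, $h_t$, $Z_t$ and $p_t$ take values in $[c,C]$.

\subsection{Moment functions indexed by four periods}

Take periods $1\le t<u<s<r\le T$. We call a bounded measurable function $\psi(y)$ \emph{admissible} if, besides $y$, it depends only on $Y^{t-1}$ and $(Y_u,\ldots,Y_{s-1})$. Define
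\begin{equation}\label{m}
m^{(t,u,s,r)}_\psi(\theta)=
\frac{\psi(Y_t)\,h_u(Y_s)\,h_r(Y_r)-\psi(Y_s)\,h_u(Y_r)\,h_r(Y_t)}
{h_t(Y_t)\,h_u(Y_u)\,h_s(Y_s)\,h_r(Y_r)} .
\end{equation}

\begin{lemma}\label{lem:valid}
If the outcomes follow \eqref{model} with parameter $\theta$, then $\E_A[m^{(t,u,s,r)}_\psi(\theta)]=0$ for every $A$ and every admissible $\psi$.
\end{lemma}

This lemma is not new. It is the construction in Theorem~1 of Dano, Honor\'e and Weidner (2026), applied to two permutations that exchange the segments $(Y_t,\ldots,Y_{u-1})$ and $(Y_s,\ldots,Y_{r-1})$. To see why we single out these permutations, let $\nu_t(f)=f(Y_t)/h_t(Y_t)$. The moment condition then reads
\begin{equation}\label{key}
\E\big[\nu_t(\psi)\,w_{us}\big]=\E\big[\nu_s(\psi)\,W_{tur}\big],
\end{equation}
where
\[
w_{us}=\frac{h_u(Y_s)}{h_u(Y_u)h_s(Y_s)},\qquad
W_{tur}=\frac{h_u(Y_r)h_r(Y_t)}{h_t(Y_t)h_u(Y_u)h_r(Y_r)}.
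\]
Both weights lie in $[c,C]$. The first involves no outcome before period $u-1$, and the second does not depend on $s$. Averaging \eqref{key} over $s$ therefore compares the outcome in period $t$ with a weighted empirical distribution of later outcomes. That distribution plays the role of the fixed effect in both of our theorems.

\section{The moment conditions characterize the model}\label{sec:char}

\subsection{Main result}

In this section $y_0$, $x$ and $\theta$ are fixed, and we do not assume that the outcomes follow \eqref{model}. The proofs use only that $c\le h_t\le C$, so arbitrary bounded time effects are allowed.

\begin{theorem}\label{th:char}
\begin{itemize}
\item[(i)] A probability distribution $\PP$ of an infinite sequence $(Y_1,Y_2,\ldots)$ satisfies \eqref{key} for all $t<u<s<r$ and all admissible $\psi$ if and only if
\[
\PP=\int\PP_A\,G(dA)
\]
for some distribution $G$ of the fixed effect. The distribution $G$ is unique.
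\item[(ii)] Let $\Y$ have $Q\ge2$ elements, and let a distribution $\PP$ on $\Y^T$ satisfy these conditions for $r\le T$. For each $k\le T$ there is a $G$ such that the laws of $(Y_1,\ldots,Y_k)$ under $\PP$ and under $\int\PP_A\,G(dA)$ are within
$Ck^{3/2}\sqrt{(\log Q)/T}$ in total variation.
\end{itemize}
\end{theorem}

The idea for part (i) is to construct a candidate for $A$ from limits of averages of the $\nu_s$. If $\psi$ has mean zero under this candidate, the averaged right side of \eqref{key} vanishes. As $u\to\infty$, the weight $w_{us}$ on the left loses all information about $Y_t$ except what is in the tail of the sequence. What remains is the statement that $Y_t$, given its past and the tail, has distribution proportional to $h_tA$.

In the binary model, the original moment functions of Honor\'e and Weidner (2025) are enough. In our notation they are, for $q\in\{0,1\}$ and $t<s<r$,
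\begin{equation}\label{HW}
m^{(q)(t,s,r)}=\mathbf 1\{Y_s=q\}\,\frac{h_t(Y_s)h_s(Y_r)h_r(Y_t)}{h_t(Y_t)h_s(Y_s)h_r(Y_r)}-\mathbf 1\{Y_t=q\}.
\end{equation}
Their Theorem~2 states that $\E_A[m^{(q)(t,s,r)}\mid Y^{t-1}]=0$.

\begin{corollary}\label{cor:binary}
Consider \eqref{binary} with $\gamma\ne0$. An infinite binary sequence satisfies $\E[m^{(q)(t,s,r)}\mid Y^{t-1}]=0$ for all $q$ and $t<s<r$ if and only if it follows the logit AR(1) model with parameters $(\beta,\gamma)$ for some random $\alpha\in[-\infty,\infty]$.
\end{corollary}

The condition $\gamma\neq0$ cannot simply be dropped. At $\beta=\gamma=0$, the restrictions in the corollary say that the sequence is conditionally identically distributed, which is weaker than exchangeability (Berti, Pratelli and Rigo, 2004).

\subsection{Relation to moment inequalities and de Finetti theorems}

Kruiniger (2020), Dobronyi, Gu and Kim (2021) and Dano (2023) determine the number of moment equalities in the binary model. Satisfying all of them only makes a distribution a \emph{signed} mixture of the $\PP_A$, and Dobronyi, Gu and Kim derive the additional inequalities that a proper mixture satisfies. Theorem~\ref{th:char} shows that the inequalities for the first $k$ periods follow from the equalities of a longer panel, up to an error that vanishes with its length.

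For $h_t\equiv1$, part (i) implies de Finetti's theorem. Extensions of that theorem cover time-homogeneous Markov chains (Diaconis and Freedman, 1980) and static models with weights (Lauritzen, 1988; Barber, Cand\`es, Ramdas and Tibshirani, 2024). Their hypotheses specify the distribution of the data given a sufficient statistic. Such a hypothesis would be empty here: for generic regressors, the minimal sufficient statistic in \eqref{binary} is the entire path. Our proof borrows the tail $\sigma$-field technique described by Aldous (1985) and, for part (ii), the use of the chain rule for mutual information in Brand\~ao and Harrow (2017) and Berta, Gavalakis and Kontoyiannis (2023).

\section{Identification and efficient estimation}\label{sec:est}

\subsection{The efficiency bound}

From now on the data follow \eqref{model}, and $h_t$, $Z_t$, $p_t$ and $P_t$ are evaluated at $\theta_0$ unless stated otherwise. For a bounded $b:\Y\to\mathbb R^K$, consider the submodel in which the fixed effect moves with $\theta$ according to $A_\theta(dy)\propto e^{-(\theta-\theta_0)'b(y)}A(dy)$. Its score at $\theta_0$ is
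\begin{equation}\label{score}
U=\sum_{t=1}^T\phi_t(Y_t),\qquad \phi_t(y)=S_t(y)-b(y)-P_t(S_t-b).
\end{equation}

\begin{lemma}\label{lem:b}
For every $(y_0,x,A)$ there is a function $b$ with $|b|\le C$ such that
\begin{equation}\label{orth}
\sum_{t=1}^T\E_A\big[p_t(y)\,\phi_t(y)\big]=0\qquad\text{for all }y\in\Y .
\end{equation}
Bounded solutions are unique up to an additive constant.
\end{lemma}

We always use this $b$. By \eqref{orth}, $U$ is uncorrelated with every score $\sum_t[f(Y_t)-P_tf]$ for the fixed effect. Thus $b$ minimizes the variance of \eqref{score}, and $U$ is the efficient score when $A$ is treated as an unknown parameter. The information per observation is
\[
\mathcal I_T=\E[UU']/T .
\]
Applying the submodel to each individual gives a parametric model for the observed data whose score is the conditional mean of $U$. Hence, for any $T$, no regular estimator has $\sqrt{nT}$-asymptotic variance below $\mathcal I_T^{-1}$.

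\begin{assumption}\label{ass}
The individuals are independent and identically distributed and follow \eqref{model} with $|S_t|\le B$ and $|\theta_0|\le B$. The smallest eigenvalue of $\mathcal I_T$ is at least $\kappa>0$.
\end{assumption}

By the preceding remark, an eigenvalue bound of this kind is necessary for regular estimation at rate $\sqrt{nT}$. In the binary model, $\mathcal I_T$ is a weighted within-individual covariance matrix of $(x_t,Y_{t-1})$. The assumption allows a trend $t/T$, which is excluded by the matching condition of Honor\'e and Kyriazidou (2000) and by the support condition in Theorem~1 of Honor\'e and Weidner (2025).

\subsection{An exactly unbiased approximation of the efficient score}

Let $T\ge9$ and $L=\lfloor T^{2/3}/4\rfloor$. Divide the periods $1,\ldots,T$ into five successive blocks $\mathcal B_0,\ldots,\mathcal B_4$, leaving out one period between neighboring blocks. All blocks except $\mathcal B_1$ have length $L$, so $\mathcal B_1$ contains most periods when $T$ is large.

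Given a preliminary parameter value $\vartheta$, let $\widehat h_t=\exp(\vartheta'S_t)$. Estimate the fixed effect from the first block by the probability measure
\[
\widehat A\ \propto\ \sum_{j\in\mathcal B_0}\delta_{Y_j}\big/\,\widehat h_j(Y_j),
\]
where $\delta_y$ is a point mass. Let $\widehat Z_t$ and $\widehat\phi_t$ be the functions $Z_t$ and $\phi_t$ of the model with $(\vartheta,\widehat A)$ in place of $(\theta_0,A)$. Our moment function is
\begin{equation}\label{g}
g(\theta)=\sum_{t\in\mathcal B_1}\frac1{L^3}\sum_{u\in\mathcal B_2}\sum_{s\in\mathcal B_3}\sum_{r\in\mathcal B_4}m^{(t,u,s,r)}_{\psi_{ts}}(\theta),
\qquad \psi_{ts}(y)=\widehat Z_s\,\widehat h_t(y)\,\widehat\phi_t(y).
\end{equation}
Each $\psi_{ts}$ is admissible. By Lemma~\ref{lem:valid}, $g(\theta_0)$ has mean exactly zero, however poor $\vartheta$ and $\widehat A$ may be. Since $\widehat A$ has at most $L$ atoms, \eqref{orth} reduces to a linear system of that size. Computing $g$ thus takes a number of operations polynomial in $T$ and involves only the alternatives that the individual has chosen.

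\begin{lemma}\label{lem:approx}
If $\vartheta$ is non-random, $|\vartheta|\le B$ and $|\vartheta-\theta_0|\le T^{-1/3}$, then for every $(y_0,x,A)$,
\[
\E_A\big|g(\theta_0)-U\big|^2\le C\,T^{2/3}.
\]
\end{lemma}

The variance of $U$ is of order $T$. The lemma therefore says that the infeasible efficient score equals, up to a relatively small error, a valid moment function that does not involve $A$. The estimate $\widehat A$ need not be close to $A$ in total variation, and for continuous outcomes it never is. Only integrals of bounded functions against $\widehat A$ matter, which is why the constant does not depend on $\Y$.

\subsection{The estimator}

Let $\Lambda$ be the logistic distribution function and
\[
\Delta_{ts}=S_t(Y_t)+S_s(Y_s)-S_t(Y_s)-S_s(Y_t).
\]
In a first step we use $n_0=\lceil\sqrt n\rceil$ individuals to maximize a concave pairwise conditional likelihood, as in Liang and Qin (2000):
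\[
\vartheta\in\operatorname*{argmax}_{|\theta|\le B}\ \sum_{i\le n_0}\sum_{t,s=1}^T\log\Lambda(\theta'\Delta_{its}).
\]
This treats the lagged outcome as exogenous, so $\vartheta$ is in general inconsistent for fixed $T$. In a second step, $\widehat\theta$ solves
\begin{equation}\label{est}
\overline g(\theta):=\frac1{(n-n_0)T}\sum_{i>n_0}g_i(\theta)=0,\qquad |\theta-\vartheta|\le T^{-1/3}.
\end{equation}
Let $\widehat V=\widehat D^{-1}\widehat\Omega\,(\widehat D^{-1})'$, where $\widehat D=-\partial\overline g(\widehat\theta)/\partial\theta'$ and $\widehat\Omega$ is the average of $g_i(\widehat\theta)g_i(\widehat\theta)'/T$ over $i>n_0$.

\begin{theorem}\label{th:est}
There are constants $T_0$ and $C$, depending only on $(B,K,\kappa)$, with the following properties.
\begin{itemize}
\item[(i)] If Assumption~\ref{ass} holds and $T\ge T_0$, then $\theta_0$ is point identified in $\{|\theta|\le B\}$.
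\item[(ii)] Let $n\to\infty$ along any sequence of models that satisfy Assumption~\ref{ass} with $T=T_n\ge T_0$. The outcome space and all distributions may change with $n$. Then \eqref{est} has a unique solution with probability approaching one, and
\[
\sqrt{nT}\;\widehat V^{-1/2}\big(\widehat\theta-\theta_0\big)\Rightarrow\mathcal N(0,I_K),
\qquad
\big\|\widehat V^{-1}-\mathcal I_T\big\|\le C\,T^{-1/3}+o_p(1).
\]
\end{itemize}
\end{theorem}

The usual confidence intervals are therefore valid for fixed $T\ge T_0$, and the estimator is efficient whenever $T\to\infty$, however slowly. We have not tried to optimize $T_0$, and the value implied by the proof is large. The theorem also holds $K$ fixed, so it does not cover a full set of time dummies.

\subsection{Relation to other estimators}

For fixed $T$ and finite $\Y$, efficiency can in principle be reached by GMM with optimal instruments, and Dano (2023) derives the bound for the binary model with $T=3$. This route uses exponentially many moment functions and requires nonparametric estimates of their conditional variances and derivatives. The applications in Honor\'e and Weidner (2025) and Dano, Honor\'e and Weidner (2026) instead use a manageable selection of moments.

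Bias-corrected likelihood estimators attain the variance $\mathcal I_T^{-1}$ when the fixed effect has fixed dimension and $n$ grows no faster than a power of $T$ (Carro, 2007; Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015). Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) reduce the bias further. Our use of an orthogonal score and separate blocks follows the sample-splitting idea in Chernozhukov et al.\ (2018). That method leaves a second-order bias, which would accumulate across individuals. In \eqref{g}, the whole remainder has mean zero.

\section{Two negative results}\label{sec:limits}

\subsection{The threshold $T_0$ must depend on $\kappa$}

No panel length makes the moment conditions locally informative in every model with nonsingular $\mathcal I_T$. Take \eqref{binary} with $T\ge3$, $\beta_0=0$, $\gamma_0\ne0$, and the same finite $\alpha$ for everyone. Then $\E[Y_t\mid Y^{t-1}]=\pi+\rho Y_{t-1}$ with $0<|\rho|<1$. Let $x_t=\rho^{T-t}$. The matrix $\mathcal I_T$ is nonsingular, and the score for $\beta$ at fixed $\alpha$ telescopes:
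\[
\sum_{t=1}^T\rho^{T-t}(Y_t-\pi-\rho Y_{t-1})=Y_T-\E_A[Y_T].
\]
Put $a=e^\alpha$ and $j=\sum_{t=1}^{T-1}y_t$. Apart from a factor common to all paths, the probability of a path depends on $a$ only through $a^{y_T}\{a(1+a)/(1+ae^{\gamma_0})\}^j$. These $2T$ functions are linearly independent, because the ratio in braces has degree two and so $a$ is not a rational function of it. Every valid moment function thus has mean zero given $(j,Y_T)$. It is uncorrelated with the score, and its expected derivative in $\beta$ is zero. See Hahn (2001) for a related result with $T=3$.

\subsection{Models with more than one lag}

For binary outcomes and $p$ lags, moment conditions exist once $T\ge p+2$ (Honor\'e and Weidner, 2025; Dano, 2023). One might expect this threshold to be independent of the number of alternatives, as it is for $p=1$. It is not.

\begin{proposition}\label{prop:lags}
Let $\Y=\{1,\ldots,Q\}$ and $p\ge2$, fix the initial conditions, and let
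\[
\Pr(Y_t=y\mid\text{past},A)\ \propto\ A(\{y\})\exp\big[\xi_{ty}+\gamma_y(Y_{t-p},\ldots,Y_{t-1})\big].
\]
Suppose that $\gamma_y(v)-\gamma_y(v')$ is not constant in $y$ whenever $v\ne v'$. If $T\le p(Q-1)$, then for Lebesgue almost every $\xi\in\mathbb R^{TQ}$, the only function of the outcomes with mean zero for all $A$ is the zero function.
\end{proposition}

Here $\xi_{ty}$ is the contribution of alternative-specific regressors, such as prices. With ten alternatives and two lags, at least nineteen periods are needed before any moment condition exists. The construction behind Theorem~\ref{th:est} therefore has no counterpart for $p\ge2$ that is uniform in the outcome space.

\section{Conclusion}\label{sec:conc}

We have shown that the moment conditions of the first-order dynamic logit model can do in long panels what conditioning does in the static model. They characterize the model, and they give an estimating equation that is exactly unbiased and asymptotically efficient. Both conclusions hold for any outcome space. The small-sample behavior of the estimator, the best rates in Theorem~\ref{th:char}(ii) and Lemma~\ref{lem:approx}, and the case of unbounded $S_t$ remain open.

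\appendix
\section{Appendix}

\subsection{Proofs for Sections~\ref{sec:model} and~\ref{sec:char}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:valid}]
The density of $(Y_1,\ldots,Y_r)$ with respect to $A^{\otimes r}$ is $\prod_jp_j(y_{j-1},y_j)$. Dividing by the denominator of \eqref{m} replaces $p_j$ by $1/Z_j(y_{j-1})$ for $j\in\{t,u,s,r\}$. Hold $y_1,\ldots,y_{t-1}$ and $y_u,\ldots,y_{s-1}$ fixed, and let $\Pi$ and $\Pi'$ be the products of $p_j(y_{j-1},y_j)$ over $t<j<u$ and over $s<j<r$. Up to a common factor that depends only on the fixed outcomes, the two terms become
\[
\psi(y_t)\,\Pi\,p_u(y_{u-1},y_s)\,\Pi'\,p_r(y_{r-1},y_r)
\quad\text{and}\quad
\psi(y_s)\,\Pi'\,p_r(y_{r-1},y_t)\,\Pi\,p_u(y_{u-1},y_r).
\]
Each is $\psi$ times a chain of transition densities through all remaining variables. Integrating from the end of the chain gives $A(\psi)$ in both cases.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:char}(i)]
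Mixtures satisfy \eqref{key} by Lemma~\ref{lem:valid}. For the converse, let $\mathcal F_u=\sigma(Y_u,Y_{u+1},\ldots)$ and $\mathcal T=\bigcap_u\mathcal F_u$, and fix a bounded measurable $f:\Y\to\mathbb R$.

\emph{Step 1: a candidate for $A(f)$.} The bounded sequence $(\nu_s(f),\nu_s(1))$ has a subsequence that converges weakly in $L^2$. By Mazur's lemma, for every $N$ the limit $(\overline\nu_f,\overline\nu_1)$ is a strong limit of finite convex combinations of terms with $s>N$. It therefore has a bounded $\mathcal T$-measurable version with $\overline\nu_1\ge c$. Put $a_f=\overline\nu_f/\overline\nu_1$. For all $N$ and $\varepsilon>0$ there are then finitely many convex weights $\pi_s$, $s>N$, with
\begin{equation}\label{mazur}
\E\Big|\sum_s\pi_s\,\nu_s(f-a_f)\Big|\le\varepsilon .
\end{equation}

\emph{Step 2: the conditional law of $Y_t$.} Fix $t$ and a bounded function $\xi$ of $Y^{t-1}$. Let $H=\xi\,\nu_t(f-a_f)$, and let $\eta$ be the sign of $\E[H\mid\mathcal T]$. Fix $u>t$ and $\varepsilon>0$. Since $\eta$ and $\eta a_f$ are $\mathcal F_u$-measurable, they are within $\varepsilon$ in $L^1$ of bounded functions $\eta'$ and $\eta''$ of $(Y_u,\ldots,Y_N)$, for some $N\ge u$. The function $\psi=\xi(\eta'f-\eta'')$ is admissible for all $s>N$.

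Choose weights as in \eqref{mazur} and one $r$ larger than all the $s$ involved. Average \eqref{key} over $s$ and put $\overline w=\sum_s\pi_sw_{us}$. This gives
\[
\E[\eta H\overline w]=\E\Big[\xi\,\eta\,W_{tur}\sum_s\pi_s\nu_s(f-a_f)\Big]+O(\varepsilon)=O(\varepsilon).
\]
The variable $\overline w$ is $\mathcal F_{u-1}$-measurable and lies in $[c,C]$. Hence
\[
c\,\E\big|\E[H\mid\mathcal T]\big|\le\E\big[\eta\,\overline w\,\E[H\mid\mathcal T]\big]
\le O(\varepsilon)+C\,\E\big|\E[H\mid\mathcal F_{u-1}]-\E[H\mid\mathcal T]\big| .
\]
Let $\varepsilon\to0$ and then $u\to\infty$. By reverse martingale convergence, $\E[H\mid\mathcal T]=0$. Since $\xi$ was arbitrary,
\begin{equation}\label{prop}
\E[\nu_t(f)\mid Y^{t-1},\mathcal T]=a_f\,\E[\nu_t(1)\mid Y^{t-1},\mathcal T].
\end{equation}

\emph{Step 3: the mixture.} Let $A_t$ be the probability measure proportional to $\Pr(Y_t\in dy\mid Y^{t-1},\mathcal T)/h_t(y)$. By \eqref{prop}, $A_t(f)=a_f$ almost surely, for every $t$. Letting $f$ range over a countable determining class shows that all $A_t$ equal the $\mathcal T$-measurable $A:=A_1$. The conditional law of $Y_t$ given $(Y^{t-1},\mathcal T)$ is thus proportional to $h_tA$. Hence the law of the sequence given $\mathcal T$ is $\PP_A$, and we take $G$ to be the law of $A$.

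Under $\PP_A$, the variables $\nu_t(f-A(f))$ are bounded martingale differences, so $\sum_{t\le N}\nu_t(f)/\sum_{t\le N}\nu_t(1)\to A(f)$ almost surely. In any mixture representation, $A$ is therefore the same function of the path. This proves uniqueness.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:char}(ii)]
We may assume $k\le T/10$, since the bound is otherwise trivial for large $C$. Let $r=T$ and $k+2\le u\le\lfloor T/2\rfloor<s\le T-2$. Each of $u$ and $s$ has at least $T/4$ possible values. With $\mathcal G=\sigma(Y_u,\ldots,Y_{s-1})$, define the conditional mutual informations
\[
J_1=I(Y^k;Y_{u-1}\mid\mathcal G),\qquad J_2=I\big(Y_s;(Y^k,Y_{u-1},Y_{T-1},Y_T)\mid\mathcal G\big).
\]
By the chain rule, the sum of $J_1$ over $u$ is at most $k\log Q$, and the sum of $J_2$ over $s$ is at most $(k+3)\log Q$. We can therefore fix $(u,s)$ with $J_1+J_2\le\delta^2:=20k(\log Q)/T$. The chain rule also gives $I(Y^k;(Y_{u-1},Y_s)\mid\mathcal G)\le\delta^2$.

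Define a $\mathcal G$-measurable fixed effect by $A(\{y\})\propto\Pr(Y_s=y\mid\mathcal G)/h_s(y)$. For $t\le k$, let
\[
d_t(y)=\Pr(Y_t=y\mid Y^{t-1},\mathcal G)-p_t(y)A(\{y\}),
\]
let $f$ be the sign of $d_t$, and let $\psi=h_t\,(f-P_tf)/\E[w_{us}\mid\mathcal G]$. This $\psi$ is admissible, with $|\psi|\le C$ and $A(\psi)=0$.

If $Y^k$ and $(Y_{u-1},Y_s)$ were independent given $\mathcal G$, the left side of \eqref{key} would equal $\E[f(Y_t)-P_tf]=\E\sum_y|d_t(y)|$. If $Y_s$ were independent of $(Y^k,Y_{u-1},Y_{T-1},Y_T)$ given $\mathcal G$, the right side would vanish, because $A(\psi)=0$. By Pinsker's inequality, each of these replacements changes the expectation by at most $C\delta$. Thus $\E\sum_y|d_t(y)|\le C\delta$. Coupling the law of $Y^k$ given $\mathcal G$ with $\PP_A$ one period at a time gives the bound $Ck\delta$, with $G$ the law of $A$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:binary}]
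The model implies the restrictions by Theorem~2 of Honor\'e and Weidner (2025), and by continuity for infinite $\alpha$. For the converse, by Theorem~\ref{th:char} it suffices to show that any $m$ on $\{0,1\}^T$ with $\E_A[m]=0$ for all $\alpha$ is a sum of functions $m^{(q)(t,s,T)}$ multiplied by functions of $Y^{t-1}$. This spanning property is essentially known from the papers cited in Section~\ref{sec:char}. We give a proof that covers all regressor values.

Let $a=e^\alpha$, $D_{jy}=1+ae^{x_j'\beta+\gamma y}$ and $D_j=D_{j0}D_{j1}$. Suppose that $\E_A[m\mid Y^{t-1}]=0$ for all $a$, which holds for $t=1$. Fix a history and let $e_y(a)=\E_A[m\mid Y^{t-1},Y_t=y]$, so that $e_0+a\,h_t(1)\,e_1=0$. If $t=T$, both are constant and hence zero. If $t<T$, then $e_yD_{t+1,y}D_{t+2}\cdots D_T$ is a polynomial of degree at most $2(T-t)-1$. Since $\gamma\ne0$, the polynomial for $y=0$ is divisible by $aD_{t+1,0}$. The possible $e_0$ thus lie in a space of dimension $2(T-t-1)$.

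Let $F_{sq}=\PP_A(Y_T\ne q\mid Y_s=q)$. Direct summation in \eqref{HW} shows that $m^{(0)(t,s,T)}$ has $e_0=-F_{s0}$ and that $m^{(1)(t,s,T)}$ has $e_0=a\,h_t(1)F_{s1}$. We claim that these $2(T-t-1)$ functions, for $t<s<T$, are linearly independent. We have $F_{Tq}=0$ and
\[
F_{j-1,q}-F_{jq}=\PP_A(Y_j\ne q\mid Y_{j-1}=q)\,(1-F_{j0}-F_{j1}),
\]
where the last factor is a nonzero multiple of $\prod_{l>j}a/D_l$. Taking differences, the functions in question therefore span all sums $\sum_{j=t+2}^T\ell_j(a)\,a^{T-j+1}/(D_j\cdots D_T)$ with $\deg\ell_j\le1$. Suppose such a sum vanishes, and let $j$ be the first index with $\ell_j\ne0$. Then the quadratic $D_j$ divides $\ell_j\,a^{T-j+1}$, which is impossible. This proves the claim.

For each history we can thus subtract a combination of the $m^{(q)(t,s,T)}$ to make $e_0=e_1=0$. The remainder has mean zero given $Y^t$. Continuing to $t=T$ leaves the zero function.
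\end{proof}

\subsection{Intermediate results for Section~\ref{sec:est}}

Vector-valued functions are treated one coordinate at a time, and $\osc f=\sup f-\inf f$. We use repeatedly that a Markov operator with density at least $c$ with respect to a probability measure multiplies oscillations by at most $1-c$. Let $\mu_t$ be the law of $Y_t$ under $\PP_A$, and let $\epsilon=T^{-1/3}$. Both $\epsilon^{-2}$ and $T\epsilon$ are of the same order as $L$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:b}]
Let $\omega(y)=T^{-1}\sum_t\E_A[p_t(y)]\in[c,C]$, and define
\[
e(y)=\frac{\sum_t\E_A[p_t(y)\{S_t(y)-P_tS_t\}]}{T\omega(y)},\qquad
\mathcal Rb(y)=\frac{\sum_t\E_A[p_t(y)\,P_tb]}{T\omega(y)} .
\]
The left side of \eqref{orth} equals $T\omega\,(e-b+\mathcal Rb)$. The Markov operator $\mathcal R$ has density in $[c,C]$ with respect to $A$ and invariant distribution $\omega A$, under which $e$ has mean zero. Hence $b=\sum_{j\ge0}\mathcal R^je$ converges geometrically and solves the equation. The difference of two bounded solutions is fixed by $\mathcal R$, so it has zero oscillation.
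\end{proof}

\begin{lemma}\label{lem:mix}
Let $O_t=(Y_{t-1},Y_t)$, let $\mathcal B$ be a set of $N$ periods, and let $k\le4$. For functions $f_{t_1\ldots t_k}$ bounded by one, the average of $\E_A[f_{t_1\ldots t_k}(O_{t_1},\ldots,O_{t_k})]$ over $\mathcal B^k$ changes by at most $C/N$ if the $k$ arguments are replaced by independent ones with the same marginals.
\end{lemma}

\begin{proof}[\bf Proof]
For $s\ge t$, the law of $O_s$ given $Y^t$ is within $C(1-c)^{s-t}$ of its marginal in total variation. Replacing the arguments one at a time, starting from the latest, costs at most $C\sum_{j<l}(1-c)^{|t_j-t_l|}$. The average of this bound is at most $C/N$.
\end{proof}

\begin{lemma}\label{lem:plug}
Under the conditions of Lemma~\ref{lem:approx}, for every $t$,
\[
\E_A\iint\Big\{|\widehat\phi_t(v,y)-\phi_t(v,y)|^2+|\widehat Z_t(v)-Z_t(v)|^2\Big\}A(dv)A(dy)\le C\epsilon^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof]
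Hats refer to the model $(\vartheta,\widehat A)$, and in this proof the lagged argument $v$ is a free variable. Let $\lambda=A+\widehat A+\delta_{y_0}$. For a random function $f(v,y)$ put $\|f\|^2=\E_A\iint f^2\,d\lambda\,d\lambda$, and call $f$ \emph{small} if $\|f\|\le C\epsilon$. Multiplying by a function bounded by $C$, or integrating one argument against a measure bounded by $C\lambda$, increases this norm by at most a constant factor.

\emph{Step 1: integrals against $\widehat A$.} Let $f(v,y,\cdot)$ be non-random and bounded by one, with $A(f(v,y,\cdot))=0$. We claim that $\widehat A(f)$ is small. Put $A^\circ=L^{-1}\sum_{j\in\mathcal B_0}\delta_{Y_j}/h_j(Y_j)$. Its mass lies in $[c,C]$, and $\widehat A$ has density $1+O(\epsilon)$ with respect to $A^\circ/A^\circ(1)$. It therefore suffices to bound the expected integral of $A^\circ(f)^2$ against $(A+A^\circ+\delta_{y_0})^{\otimes2}$. Expanding gives nine averages of the form in Lemma~\ref{lem:mix}. Each vanishes under independence, since the mean of $\delta_{Y_j}/h_j(Y_j)$ is proportional to $A$. The total is at most $C/L$, which proves the claim.

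It follows that $\widehat Z_t-Z_t$ and $\widehat p_t-p_t$ are small. Moreover, for any bounded non-random $f(v,y,\cdot)$,
\begin{equation}\label{Pdiff}
\big\|(\widehat P_t-P_t)f\big\|=\big\|\widehat A\big(\widehat h_t\,(f-P_tf)\big)/\widehat Z_t\big\|\le C\epsilon\,\sup_{v,y}\osc f(v,y,\cdot),
\end{equation}
because $\widehat h_t=h_t+O(\epsilon)$ and $A(h_t(f-P_tf))=0$.

\emph{Step 2: marginal distributions.} For non-random $f(\cdot,y)$ bounded by $C$,
\[
(\widehat\mu_t-\mu_t)f=\sum_{j=1}^t\widehat\mu_{j-1}(\widehat P_j-P_j)P_{j+1}\cdots P_tf .
\]
Here $\widehat\mu_{j-1}\le C\lambda$, and $P_{j+1}\cdots P_tf$ has oscillation at most $C(1-c)^{t-j}$. By \eqref{Pdiff}, the sum is small.

\emph{Step 3: the function $b$.} Let $\widetilde\phi_t=S_t-b-\widehat P_t(S_t-b)$, with the true $b$. By \eqref{Pdiff}, $\widetilde\phi_t-\phi_t$ is small. Put $\zeta=\widehat e-b+\widehat{\mathcal R}b$. Using \eqref{orth},
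\[
\widehat\omega\,\zeta=\frac1T\sum_t\Big\{\widehat\mu_{t-1}\big(\widehat p_t\widetilde\phi_t-p_t\phi_t\big)+(\widehat\mu_{t-1}-\mu_{t-1})(p_t\phi_t)\Big\},
\]
where the measures act on $v$. Hence $\zeta$ is small. The difference $d=\widehat b-b$ satisfies $d=\zeta+\widehat{\mathcal R}d$. Applying $\widehat{\mathcal R}$ gives $\osc\widehat{\mathcal R}d\le C\widehat A(|\zeta|)+(1-c)\osc\widehat{\mathcal R}d$. Therefore
\[
|\widehat\phi_t-\widetilde\phi_t|=|\widehat P_td-d|\le|\zeta|+C\widehat A(|\zeta|),
\]
which is small. Since $A\le\lambda$, the lemma follows.
\end{proof}

\subsection{Proofs of the estimation results}

\begin{proof}[\bf Proof of Lemma~\ref{lem:approx}]
Let $U_1=\sum_{t\in\mathcal B_1}\phi_t(Y_t)$. Then $U-U_1$ is a sum of $O(L)$ bounded martingale differences, so it suffices to show that $\E_A|g(\theta_0)-U_1|^2\le CL$.

\emph{Step 1: independent blocks.} Attach each omitted period to the block that follows it, and call the results segments $0,\ldots,4$. The first outcome of a segment has density in $[c,C]$ with respect to $A$, both marginally and given the past. Hence $\PP_A$ is at most $C$ times the product of the laws of the five segments. We work under this product law, with expectation $\E$.

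\emph{Step 2: factorization.} Let $f_t=\widehat h_t\widehat\phi_t/h_t$, which is bounded by Lemma~\ref{lem:b}. By Lemma~\ref{lem:plug},
\begin{equation}\label{e1}
\E\,A\big((f_t-\phi_t)^2\big)\le C\epsilon^2\quad(t\in\mathcal B_1),\qquad
\E(\widehat Z_s-Z_s)^2\le C\epsilon^2\quad(s\in\mathcal B_3).
\end{equation}
Define two bounded functions and a measure by
\[
\ell(y)=\frac1L\sum_{u\in\mathcal B_2}\frac{h_u(y)}{h_u(Y_u)},\quad
w(y)=\frac1L\sum_{r\in\mathcal B_4}\frac{\ell(Y_r)\,h_r(y)}{h_r(Y_r)},\quad
\check A=\frac1L\sum_{s\in\mathcal B_3}\frac{\widehat Z_s\,\delta_{Y_s}}{h_s(Y_s)} .
\]
With sums over $t\in\mathcal B_1$, definition \eqref{g} becomes
\[
g(\theta_0)=\check A(\ell)\sum_tf_t(Y_t)-\sum_t\check A(h_tf_t)\,\frac{w(Y_t)}{h_t(Y_t)} .
\]
Write $\check A=\chi A+N$, where $\chi=L^{-1}\sum_s\widehat Z_s/Z_s$. The conditional mean of $f(Y_j)/h_j(Y_j)$ given the past is $A(f)/Z_j$. Thus $N(f)$, $A(w)-A(\ell)$ and $A(\ell)-1$ are averages of martingale differences within segments 3, 4 and 2, respectively. Let $\E_j$ integrate over segment $j$ only. For any $f$ that does not depend on segment 3,
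\begin{equation}\label{e2}
\E_3[N(f)^2]\le C\epsilon^2A(f^2),\quad
\E_4[\{A(w)-A(\ell)\}^2]\le C\epsilon^2,\quad
\E_2[\{A(\ell)-1\}^2]\le C\epsilon^2 .
\end{equation}
Combining \eqref{e1}, \eqref{e2} and $A(h_t\phi_t)=0$ gives
\begin{equation}\label{e3}
\E[\{\check A(\ell)-1\}^2]\le C\epsilon^2,\qquad \E[\check A(h_tf_t)^2]\le C\epsilon^2 .
\end{equation}

\emph{Step 3: martingale terms.} Put $F(y)=\sum_tp_t(y)f_t(y)$ and
\[
M=\sum_t\{f_t(Y_t)-P_tf_t\},\qquad
\widetilde M=\sum_t\check A(h_tf_t)\Big\{\frac{w(Y_t)}{h_t(Y_t)}-\frac{A(w)}{Z_t}\Big\}.
\]
Then
\[
g(\theta_0)-U_1=(M-U_1)+\{\check A(\ell)-1\}M-\widetilde M+R,\qquad R=\check A(\ell)A(F)-A(w)\check A(F).
\]
Given the other segments, $M-U_1$, $M$ and $\widetilde M$ are sums of martingale differences in segment 1, and $\check A(\ell)$ is fixed. By \eqref{e1} and \eqref{e3}, each of the first three terms has second moment at most $CT\epsilon^2\le CL$.

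\emph{Step 4: the remainder.} We have
\[
R=\big[\chi\{A(\ell)-A(w)\}+N(\ell)\big]A(F)-A(w)N(F).
\]
Since $F$ depends only on segments 0 and 1, \eqref{e2} gives $\E R^2\le C\epsilon^2\,\E A(F^2)$. By the orthogonality condition \eqref{orth},
\[
F=\sum_{t\in\mathcal B_1}p_t(f_t-\phi_t)+\sum_{t\in\mathcal B_1}\big\{p_t\phi_t-\E_A[p_t\phi_t]\big\}-\sum_{t\notin\mathcal B_1}\E_A[p_t\phi_t].
\]
In root mean square, the first sum is $O(T\epsilon)$ by \eqref{e1}, the second is $O(\sqrt T)$ by Lemma~\ref{lem:mix}, and the third is $O(L)$. Hence $\E A(F^2)\le CL^2$ and $\E R^2\le CL$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:est}]
We enlarge $T_0$ finitely many times, in a way that depends only on $(B,K,\kappa)$.

\emph{Step 1: the preliminary estimator.} Divide its objective by $n_0T^2$. One individual's contribution to the gradient at $\theta_0$ is $\Gamma=T^{-2}\sum_{t,s}\Delta_{ts}\Lambda(-\theta_0'\Delta_{ts})$. Suppose that $O_t$ and $O_s$ were independent. Given the two lags, the density of $(Y_t,Y_s)$ times $\Lambda(-\theta_0'\Delta_{ts})$ would be symmetric in these two outcomes, while $\Delta_{ts}$ is antisymmetric. Each term would then have mean zero. Lemma~\ref{lem:mix} gives $|\E\Gamma|\le C/T$ and $\E|\Gamma|^2\le C/T$, so the sample gradient has norm at most $C/T+o_p(T^{-1/2})$.

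On $|\theta|\le B$, minus the Hessian is at least $c$ times the average of $\Delta_{its}\Delta_{its}'$. Let $\delta$ be a unit vector and $\overline S(y)=T^{-1}\sum_t\E_A[S_t(y)]$. Write $\mathrm{Var}_A$ for the variance over $y\sim A$. Under independence, and given the lags, the mean of $(\delta'\Delta_{ts})^2$ is at least $c\,\mathrm{Var}_A(\delta'S_t-\delta'S_s)$. By Lemma~\ref{lem:mix},
\[
\frac1{T^2}\sum_{t,s}\E(\delta'\Delta_{ts})^2\ge\frac cT\sum_t\E\,\mathrm{Var}_A\big(\delta'S_t-\delta'\overline S\big)-\frac CT\ge c\,\delta'\mathcal I_T\delta-\frac CT .
\]
The last step uses $p_t\le C$ and the fact that $b$ minimizes the variance of \eqref{score}. For $T\ge T_0$, the population objective is thus strongly concave with modulus $c$, and so is the sample objective with probability approaching one. Therefore $\Pr(|\vartheta-\theta_0|\le\epsilon/2)\to1$.

The remaining individuals are independent of $\vartheta$. It thus suffices to prove part (ii) for an arbitrary non-random sequence $\vartheta$ with $|\vartheta|\le B$ and $|\vartheta-\theta_0|\le\epsilon/2$.

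\emph{Step 2: Jacobian and variance.} Write $g=g(\theta_0)$, $D=-\E[\partial g(\theta_0)/\partial\theta']/T$ and $\Omega=\E[gg']/T$. By Lemma~\ref{lem:valid}, $g(\theta)$ has mean zero under $(\theta,A_\theta)$ for every $\theta$. Differentiating gives $D=\E[gU']/T$. By Lemma~\ref{lem:approx}, $D$ and $\Omega$ are within $CT^{-1/6}$ of $\mathcal I_T$. Furthermore, $T(\mathcal I_T-D'\Omega^{-1}D)$ is the residual variance in the linear projection of $U$ on $g$. Hence
\begin{equation}\label{loss}
0\preceq\mathcal I_T-D'\Omega^{-1}D\preceq\E[(U-g)(U-g)']/T\preceq CT^{-1/3}I_K .
\end{equation}

\emph{Step 3: existence and rate.} The function $g(\theta)/T$ and its first two derivatives are bounded by $C$ on $|\theta|\le B+1$. On the ball in \eqref{est}, the Jacobian of $\overline g$ is therefore $-D+O(\epsilon)+o_p(1)$. For $T\ge T_0$, with probability approaching one,
\begin{equation}\label{mono}
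(\theta_1-\theta_2)'\{\overline g(\theta_1)-\overline g(\theta_2)\}\le-\tfrac\kappa2\,|\theta_1-\theta_2|^2
\end{equation}
throughout this ball. Since $\overline g(\theta_0)=O_p((nT)^{-1/2})=o_p(\epsilon)$, we have $(\theta-\theta_0)'\overline g(\theta)<0$ on the sphere $|\theta-\theta_0|=\epsilon/2$ with probability approaching one. Brouwer's theorem then gives a zero. By \eqref{mono} it is unique and satisfies $|\widehat\theta-\theta_0|\le2|\overline g(\theta_0)|/\kappa$. A Taylor expansion yields $\widehat\theta-\theta_0=D^{-1}\overline g(\theta_0)+o_p((nT)^{-1/2})$.

\emph{Step 4: normality.} The variable $U/\sqrt T$ has fourth moment at most $C$. The variable $|g-U|^2/T$ is at most $CT$ and has mean at most $CT^{-1/3}$. It can exceed a level $z$ only if $T>z/C$, so its expectation over that event is at most $Cz^{-1/3}$. Thus $|g|^2/T$ is uniformly integrable over all the models considered. Lindeberg's theorem applies to $g_i/\sqrt T$, and the law of large numbers applies to $g_ig_i'/T$. Finally, $\max_i|g_i(\widehat\theta)-g_i(\theta_0)|/\sqrt T=O_p(n^{-1/2})$, so $\widehat\Omega-\Omega$ is $o_p(1)$, as is $\widehat D-D$. Together with \eqref{loss}, this proves part (ii).

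\emph{Step 5: identification.} Suppose that $\theta_1$, with $|\theta_1|\le B$, generates the same distribution of the data for some distribution of the fixed effects. The population objective in Step~1 is strongly concave and has gradient of norm at most $C/T$ at both $\theta_0$ and $\theta_1$. Hence $|\theta_1-\theta_0|\le C/T\le\epsilon$. With $\vartheta=\theta_0$, both values are zeros of $\E[g(\theta)]$ by Lemma~\ref{lem:valid}. The population version of \eqref{mono} gives $\theta_1=\theta_0$.
\end{proof}

\subsection{Proof for models with more than one lag}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lags}]
Write $a_y=A(\{y\})$. Each period $t$ and feasible lag vector $v$ has a logit denominator $Z_{t,v}(a)$, which is a linear form on $\mathbb R^Q$. For almost every $\xi$, the following holds:
\begin{itemize}
\item[($*$)] Any set of at most $Q-1$ forms from distinct periods, together with one further form $Z_{t,v}$ or one coordinate $a_y$, is linearly independent.
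\end{itemize}
Indeed, two forms from the same period are never proportional, and the coefficients of each other form range over the positive orthant as its $\xi_t$ varies. Each such collection is therefore independent for some $\xi$, and by analyticity for almost all $\xi$.

Let $m$ have mean zero for all $A$, and let $T\ge2$. For a path $\mathbf y\in\Y^{T-1}$, let $Z_t^{\mathbf y}$ be its form in period $t$. After cancelling the first denominator, we obtain an identity of rational functions,
\begin{equation}\label{rat}
\sum_{\mathbf y}\frac{a_{y_1}\cdots a_{y_{T-1}}\,N_{\mathbf y}(a)}{Z_2^{\mathbf y}(a)\cdots Z_T^{\mathbf y}(a)}=0 .
\end{equation}
Here $N_{\mathbf y}$ is, up to a positive factor, the form $Z_T^{\mathbf y}$ with its $z$'th coefficient multiplied by $m(\mathbf y,z)$.

Say that period $t$ covers periods $t-p,\ldots,t-1$. Suppose that $\mathcal C\subset\{2,\ldots,T\}$ has at most $Q-1$ elements and covers $1,\ldots,T-1$. Then $\mathbf y$ is the only path whose denominator contains all $Z_t^{\mathbf y}$ with $t\in\mathcal C$. Multiply \eqref{rat} by the product of all forms and restrict to the subspace on which these $Z_t^{\mathbf y}$ vanish. Only the term for $\mathbf y$ remains, and by ($*$) none of its factors other than $N_{\mathbf y}$ vanishes identically there. Hence
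\begin{equation}\label{span}
N_{\mathbf y}\in\operatorname{span}\{Z_t^{\mathbf y}:t\in\mathcal C\}.
\end{equation}

Let $q=\lceil T/p\rceil\le Q-1$ and $t_l=T-lp$ for $0\le l<q$. For $j=1,\ldots,q$, the set
\[
\mathcal C_j=\big(\{t_l:l<j\}\cup\{t_l+1:l\ge j\}\big)\setminus\{1\}
\]
is such a cover. Using $\mathcal C_q$, write $N_{\mathbf y}$ as a combination of the $Z^{\mathbf y}_{t_l}$. Since $p\ge2$, we have $t_j\notin\mathcal C_j$. Applying \eqref{span} and ($*$) for $j=q-1,\ldots,1$ in turn shows that the coefficient of each $Z^{\mathbf y}_{t_j}$ is zero. Thus $N_{\mathbf y}$ is a multiple of $Z_T^{\mathbf y}$, which means that $m$ does not depend on $y_T$. Repeating the argument reduces the problem to $T=1$, where clearly $m=0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Aldous, D. J. (1985): ``Exchangeability and related topics,'' \emph{Lecture Notes in Mathematics}, 1117.
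\item Andersen, E. B. (1970): ``Asymptotic properties of conditional maximum-likelihood estimators,'' \emph{Journal of the Royal Statistical Society B}, 32.
\item Barber, R. F., E. J. Cand\`es, A. Ramdas and R. J. Tibshirani (2024): ``De Finetti's theorem and related results for infinite weighted exchangeable sequences,'' \emph{Bernoulli}, 30.
\item Berta, M., L. Gavalakis and I. Kontoyiannis (2023): ``A third information-theoretic approach to finite de Finetti theorems,'' preprint.
\item Berti, P., L. Pratelli and P. Rigo (2004): ``Limit theorems for a class of identically distributed random variables,'' \emph{Annals of Probability}, 32.
\item Bonhomme, S. (2012): ``Functional differencing,'' \emph{Econometrica}, 80.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024): ``A Neyman-orthogonalization approach to the incidental parameter problem,'' preprint.
\item Brand\~ao, F. G. S. L. and A. W. Harrow (2017): ``Quantum de Finetti theorems under local measurements with applications,'' \emph{Communications in Mathematical Physics}, 353.
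\item Carro, J. M. (2007): ``Estimating dynamic panel data discrete choice models with fixed effects,'' \emph{Journal of Econometrics}, 140.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21.
\item Dano, K. (2023): ``Transition probabilities and moment restrictions in dynamic fixed effects logit models,'' arXiv:2303.00083.
\item Dano, K., B. E. Honor\'e and M. Weidner (2026): ``Dynamic panel multinomial logit models,'' arXiv:2610.17104.
\item Dhaene, G. and K. Jochmans (2015): ``Split-panel jackknife estimation of fixed-effect models,'' \emph{Review of Economic Studies}, 82.
\item Dhaene, G. and M. Weidner (2023): ``Approximate functional differencing,'' \emph{SERIEs}, 14.
\item Diaconis, P. and D. Freedman (1980): ``De Finetti's theorem for Markov chains,'' \emph{Annals of Probability}, 8.
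\item Dobronyi, C., J. Gu and K. i. Kim (2021): ``Identification of dynamic panel logit models with fixed effects,'' arXiv:2104.04590.
\item Hahn, J. (1997): ``A note on the efficient semiparametric estimation of some exponential panel models,'' \emph{Econometric Theory}, 13.
\item Hahn, J. (2001): ``The information bound of a dynamic panel logit model with fixed effects,'' \emph{Econometric Theory}, 17.
\item Hahn, J. and G. Kuersteiner (2011): ``Bias reduction for dynamic nonlinear panel models with fixed effects,'' \emph{Econometric Theory}, 27.
\item Heckman, J. J. (1981): ``Heterogeneity and state dependence,'' in \emph{Studies in Labor Markets}, ed.\ S. Rosen, University of Chicago Press.
\item Honor\'e, B. E. and E. Kyriazidou (2000): ``Panel data discrete choice models with lagged dependent variables,'' \emph{Econometrica}, 68.
\item Honor\'e, B. E. and M. Weidner (2025): ``Moment conditions for dynamic panel logit models with fixed effects,'' \emph{Review of Economic Studies}, 92. Theorem numbers refer to the December 2023 version of arXiv:2005.05942.
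\item Kitazawa, Y. (2022): ``Transformations and moment conditions for dynamic fixed effects logit models,'' \emph{Journal of Econometrics}, 229.
\item Kruiniger, H. (2020): ``Further results on the estimation of dynamic panel logit models with fixed effects,'' preprint.
\item Lauritzen, S. L. (1988): \emph{Extremal Families and Systems of Sufficient Statistics}, Springer.
\item Liang, K.-Y. and J. Qin (2000): ``Regression analysis under non-standard situations: a pairwise pseudolikelihood approach,'' \emph{Journal of the Royal Statistical Society B}, 62.
\item Neyman, J. and E. L. Scott (1948): ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, 16.
\item Rasch, G. (1960): \emph{Probabilistic Models for Some Intelligence and Attainment Tests}, Danish Institute for Educational Research.
\item Rathouz, P. J. and L. Gao (2009): ``Generalized linear models with unspecified reference distribution,'' \emph{Biostatistics}, 10.
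\end{list}

\end{document}
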